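\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand*{\RR}{\mathbb{R}}
\newcommand*{\calX}{\mathcal{X}}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\DeclareMathOperator{\Ent}{Ent}
\newcommand*{\indbr}[1]{{\bf 1}_{\{#1\}}}

\title[A short proof of the Bennett bound for sampling without replacement]{A short proof of the Bennett bound for sampling without replacement and Hoeffding statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

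\begin{abstract}
We give a short, self-contained proof of Polaczyk's Bennett-type inequalities for suprema under sampling without replacement and for Hoeffding statistics, with smaller constants.
An explicit coupling with an independent sample bounds the mean of the random variance under every exponential tilt.
Both inequalities then follow from one application of the Herbst argument, without truncation.
\end{abstract}
\maketitle

\section{Preliminaries}
This note concerns the upper tail of the supremum of an empirical process whose sample is drawn without replacement.
For independent samples, Talagrand~\cite{Tal} proved a Bennett-type bound, which is Gaussian for small deviations and Poissonian for large ones.
Polaczyk~\cite{Pol} established such a bound for sampling without replacement, together with its analogue for a single Hoeffding statistic.
We derive both of his results from one observation: tilting the uniform measure by $e^{\lambda Y}$, where $Y$ is the supremum, costs at most a factor $2e^{4\lambda}$ in the variance term.
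Exponential growth in $\lambda$ is exactly what a Bennett-type bound can afford.

\subsection{Organization of this paper}
After fixing the notation, we state the main theorem in Section~\ref{sec:suprema} and compare our argument with earlier ones.
Section~\ref{sec:single} treats a single Hoeffding statistic.
Both results are instances of one proposition, proved in Section~\ref{sec:proof}.
The only outside result used is the classical inequality~\eqref{eq:mLS}, which we reprove in Appendix~\ref{app:mLS}.
Appendix~\ref{app:refinement} contains a refinement that is not needed elsewhere.

\subsection{Basic notation}
Let $n\ge2$ and $[n]=\{1,\ldots,n\}$.
Unless stated otherwise, $\sigma=(\sigma_1,\ldots,\sigma_n)$ has the uniform law $\pi_n$ on the symmetric group $S_n$.
We write $\EE_\nu$ for the expectation when $\sigma$ has another law $\nu$.
The variables $J_1,\ldots,J_n$ are independent and uniform on $[n]$.

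Let $\tau_{ij}$ be the transposition of $i$ and $j$, with $\tau_{ii}$ the identity, and put $g_{ij}(\sigma)=g(\sigma\circ\tau_{ij})$ for $g\colon S_n\to\RR$.
For positive $h$, let $\Ent(h)=\EE[h\log h]-\EE h\log\EE h$.
We use the modified log-Sobolev inequality of Gao--Quastel~\cite{GQ} and Bobkov--Tetali~\cite{BT} in the following form: for every $g\colon S_n\to\RR$,
\begin{equation}\label{eq:mLS}
    \Ent(e^g)\le\frac1n\EE\Bigl[e^g\sum_{i,j=1}^n(g-g_{ij})_+^2\Bigr].
\end{equation}
All families of vectors or matrices below are assumed to contain a nonzero element, since for the family $\{0\}$ there is nothing to prove.

\section{Suprema under sampling without replacement}\label{sec:suprema}
For $1\le m\le n$, the sequence $\sigma_1,\ldots,\sigma_m$ is a uniform sample from $[n]$ without replacement, and $J_1,\ldots,J_m$ is one with replacement.
Given $\calX\subset\RR^n$, set
\begin{equation}\label{eq:Z}
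    Z=\sup_{x\in\calX}\sum_{k=1}^m x_{\sigma_k},
    \qquad
    \widetilde\Sigma^2=\sup_{x\in\calX}\sum_{k=1}^m x_{J_k}^2.
\end{equation}

\begin{theorem}\label{T:Z}
If $\calX\subset[-1,1]^n$, then
\[
    \forall\;t\ge0\qquad
    \PP(Z\ge\EE Z+t)\le
    \exp\Bigl(-\frac t8\log\Bigl(1+\frac{t}{12\EE\widetilde\Sigma^2}\Bigr)\Bigr).
\]
\end{theorem}

\begin{remark}
This implies~\cite[Theorem~2.2]{Pol}, which has $36$ and $46$ in place of $8$ and $12$, and a factor $2$ before the exponential.
The proof in~\cite{Pol} follows the scheme of Ledoux~\cite{Led} and truncates the vectors at a level depending on $t$.
The small entries are handled by a Bernstein inequality, obtained from~\eqref{eq:mLS}, the duality formula for entropy and an exponential moment bound for the random variance.
The large entries are transferred to an independent sample by Hoeffding's comparison theorem~\cite{Hoe}, and then handled by Ledoux's Poissonian bound for nonnegative processes.

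We retain from~\cite{Pol} the matrix formulation, the use of~\eqref{eq:mLS} with the elementary estimate~\eqref{eq:increments}, and one of its three Herbst arguments.
Lemma~\ref{L:coupling} replaces all the other steps.
\end{remark}

\begin{remark}
For independent samples, proofs without truncation and with sharp constants are due to Bousquet~\cite{Bou} and Klein--Rio~\cite{KR}.
They rely on the product structure.
Tolstikhin--Blanchard--Kloft~\cite{TBK} carried Bousquet's bound over to $Z$, but it then controls deviations above the mean of the supremum \emph{with} replacement, which may be much larger than $\EE Z$.
Recently, Yang~\cite{Yang} obtained a Bernstein-type bound around the true mean by a two-parameter entropy argument.
That bound does not contain the Poissonian logarithm.
\end{remark}

We deduce Theorem~\ref{T:Z} from a statement about a family of matrices $R\subset\RR^{n\times n}$.
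Put
\begin{equation}\label{eq:Y}
    Y=\sup_{r\in R}\sum_{k=1}^n r_{k\sigma_k},
    \qquad
    \Sigma_R^2=\sup_{r\in R}\sum_{k=1}^n r_{k\sigma_k}^2,
    \qquad
    v=\EE\sup_{r\in R}\sum_{k=1}^n r_{kJ_k}^2.
\end{equation}
A Bernstein-type bound for $Y$ is given in~\cite[Proposition~4.1]{Pol}.
In Section~\ref{sec:proof} we prove the following Bennett-type bound.

\begin{proposition}\label{P:Y}
If $R\subset[-1,1]^{n\times n}$, then
\[
    \forall\;t\ge0\qquad
    \PP(Y\ge\EE Y+t)\le
    \exp\Bigl(-\frac t8\log\Bigl(1+\frac{t}{12v}\Bigr)\Bigr).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{T:Z}]
Let $R$ consist of the matrices $(\indbr{i\le m}x_j)_{i,j\in[n]}$ with $x\in\calX$.
Then $Y=Z$ and $v=\EE\widetilde\Sigma^2$.
\end{proof}

\section{A single Hoeffding statistic}\label{sec:single}
The second main result of~\cite{Pol} needs no separate argument.

\begin{theorem}\label{T:f}
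Let $a\in[-1,1]^{n\times n}$ be nonzero and let $f=\sum_{k=1}^n a_{k\sigma_k}$. Then
\[
    \forall\;t\ge0\qquad
    \PP(f\ge\EE f+t)\le
    \exp\Bigl(-\frac t8\log\Bigl(1+\frac{nt}{12\sum_{i,j}a_{ij}^2}\Bigr)\Bigr).
\]
\end{theorem}

\begin{remark}
In~\cite[Theorem~3.1]{Pol} this is stated for $\EE f=0$, with both constants equal to $36$ and a prefactor~$2$.
Zou--Xu--Ding--Han~\cite[Lemma~3.7]{ZXDH} have a version with constants $12$ and $54$ and no prefactor.
They derive it from a Laplace transform bound for one matrix, similar in shape to~\eqref{eq:laplace} below.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{T:f}]
For $R=\{a\}$ we have $Y=f$ and $v=\frac1n\sum_{i,j}a_{ij}^2$, so Proposition~\ref{P:Y} applies.
\end{proof}

\section{Proof of Proposition~\ref{P:Y}}\label{sec:proof}
We first bound the mean of $\Sigma_R^2$ under any measure whose weights change by a bounded factor under transpositions.
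The coupling used for this is a form of the classical splitting construction, cf.~\cite{Num}.
It is also related to the coupling of Haghtalab--Roughgarden--Shetty~\cite{HRS}, which embeds a sequence with bounded conditional densities in a larger independent sample.

\begin{lemma}\label{L:coupling}
Let $K\ge1$ and let $\nu$ be a probability measure on $S_n$ such that $\nu(\sigma\circ\tau_{ij})\le K\nu(\sigma)$ for all $\sigma,i,j$.
Then, for every $R\subset[-1,1]^{n\times n}$,
\[
    \EE_\nu\Sigma_R^2\le 2Kv.
\]
\end{lemma}

\begin{proof}
Let $\sigma\sim\nu$, and for $k,y\in[n]$ set
\begin{equation}\label{eq:q}
    q_k(y)=\nu(\sigma_k=y\mid\sigma_1,\ldots,\sigma_{k-1}),
    \qquad
    \theta_k=\frac{n-k+1}{Kn}.
\end{equation}
Fix $\sigma_1,\ldots,\sigma_{k-1}$ and two values $y,z$ not among them.
Exchanging $y$ and $z$ is a bijection between the continuations with $\sigma_k=y$ and those with $\sigma_k=z$, so $q_k(y)\le Kq_k(z)$.
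Summing over the $n-k+1$ choices of $z$ gives $\theta_kq_k(y)\le1/n$.
This also holds for the values $y$ already used, as then $q_k(y)=0$.
Therefore
\[
    p_k(y)=\frac1n+\theta_k\bigl(\indbr{\sigma_k=y}-q_k(y)\bigr),
    \qquad y\in[n],
\]
is a probability vector, and $p_k(\sigma_k)\ge\theta_k$.

Given $\sigma$, draw $J_1,\ldots,J_n$ independently with laws $p_1,\ldots,p_n$.
Each $p_k(y)$ is a function of $\sigma_1,\ldots,\sigma_k$ whose conditional mean given $\sigma_1,\ldots,\sigma_{k-1}$ is $1/n$.
Integrating out $\sigma_n,\ldots,\sigma_1$ in turn, we get
\[
    \PP(J_1=y_1,\ldots,J_n=y_n)=\EE_\nu\prod_{k=1}^n p_k(y_k)=n^{-n},
\]
so the $J_k$ are indeed independent and uniform.
Conditioning on $\sigma$ now yields
\begin{equation}\label{eq:weighted}
    v\ge\EE_\nu\sup_{r\in R}\sum_{k=1}^n\EE\bigl[r_{kJ_k}^2\bigm|\sigma\bigr]
    \ge\EE_\nu\sup_{r\in R}\sum_{k=1}^n\theta_k\,r_{k\sigma_k}^2.
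\end{equation}
Revealing the coordinates of $\sigma$ in the reverse order gives the same bound with weights $\theta_{n+1-k}$.
Since $\theta_k+\theta_{n+1-k}\ge1/K$, adding the two bounds proves the lemma.
\end{proof}

What remains is the standard entropy method~\cite{Led}, written in terms of the tilted measure as in~\cite{Mau}.

\begin{proof}[Proof of Proposition~\ref{P:Y}]
Passing to the closure, we may assume that $R$ is compact.
Fix $\sigma$ and choose $r\in R$ attaining $Y(\sigma)$.
Then
\[
    Y-Y_{ij}\le r_{i\sigma_i}+r_{j\sigma_j}-r_{i\sigma_j}-r_{j\sigma_i}\le4.
\]
Every fixed matrix in $R$ satisfies $\frac1n\sum_{i,j}r_{ij}^2=\EE\sum_k r_{kJ_k}^2\le v$.
Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:increments}
    \frac1n\sum_{i,j}(Y-Y_{ij})_+^2
    \le8\sum_i r_{i\sigma_i}^2+\frac8n\sum_{i,j}r_{ij}^2
    \le8(\Sigma_R^2+v).
\end{equation}

For $\lambda>0$, let $H(\lambda)=\lambda^{-1}\log\EE e^{\lambda Y}$ and let $\nu$ be the probability measure on $S_n$ proportional to $e^{\lambda Y}$.
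A transposition changes $Y$ by at most $4$, so Lemma~\ref{L:coupling} applies to $\nu$ with $K=e^{4\lambda}$.
Together with~\eqref{eq:mLS} and~\eqref{eq:increments}, it gives
\[
    H'(\lambda)=\frac{\Ent(e^{\lambda Y})}{\lambda^2\EE e^{\lambda Y}}
    \le8\bigl(\EE_\nu\Sigma_R^2+v\bigr)
    \le24ve^{4\lambda}.
\]
Since $H(0^+)=\EE Y$, integration yields
\begin{equation}\label{eq:laplace}
    \log\EE e^{\lambda(Y-\EE Y)}\le6v\lambda(e^{4\lambda}-1).
\end{equation}
For $\lambda=\frac14\log\bigl(1+\frac t{12v}\bigr)$ the right-hand side equals $\lambda t/2$.
By Markov's inequality, $\PP(Y\ge\EE Y+t)\le e^{-\lambda t/2}$, which is the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BT}
S.~G. Bobkov and P.~Tetali, \emph{Modified logarithmic Sobolev inequalities in discrete settings}, J. Theoret. Probab. \textbf{19} (2006), 289--336.

\bibitem{Bou}
O.~Bousquet, \emph{A Bennett concentration inequality and its application to suprema of empirical processes}, C. R. Math. Acad. Sci. Paris \textbf{334} (2002), 495--500.

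\bibitem{GQ}
F.~Gao and J.~Quastel, \emph{Exponential decay of entropy in the random transposition and Bernoulli--Laplace models}, Ann. Appl. Probab. \textbf{13} (2003), 1591--1600.

\bibitem{HRS}
N.~Haghtalab, T.~Roughgarden, and A.~Shetty, \emph{Smoothed analysis with adaptive adversaries}, arXiv:2102.08446 (2021).

\bibitem{Hoe}
W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem{KR}
T.~Klein and E.~Rio, \emph{Concentration around the mean for maxima of empirical processes}, Ann. Probab. \textbf{33} (2005), 1060--1077.

\bibitem{Led}
M.~Ledoux, \emph{On Talagrand's deviation inequalities for product measures}, ESAIM Probab. Statist. \textbf{1} (1995/97), 63--87.

\bibitem{Mau}
A.~Maurer, \emph{Thermodynamics and concentration}, Bernoulli \textbf{18} (2012), 434--454.

\bibitem{Num}
E.~Nummelin, \emph{A splitting technique for Harris recurrent Markov chains}, Z. Wahrsch. Verw. Gebiete \textbf{43} (1978), 309--318.

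\bibitem{Pol}
B.~Polaczyk, \emph{Concentration bounds for sampling without replacement and Hoeffding statistics}, arXiv:2301.03096 (2023).

\bibitem{Tal}
M.~Talagrand, \emph{New concentration inequalities in product spaces}, Invent. Math. \textbf{126} (1996), 505--563.

\bibitem{TBK}
I.~Tolstikhin, G.~Blanchard, and M.~Kloft, \emph{Localized complexities for transductive learning}, Proceedings of the 27th Conference on Learning Theory, 2014, arXiv:1411.7200.

\bibitem{Yang}
Y.~Yang, \emph{Even sharper bounds for transductive learning and its applications}, arXiv:2609.28459 (2026).

\bibitem{ZXDH}
M.~Zou, J.~Xu, P.~Ding, and F.~Han, \emph{Decoupling and randomization for double-indexed permutation statistics}, arXiv:2601.20018 (2026).

\end{thebibliography}

\appendix

\section{Proof of the modified log-Sobolev inequality}\label{app:mLS}
The following proof of~\eqref{eq:mLS} is a version of the conditioning arguments of~\cite{GQ,BT}.
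Normalize $g$ so that $\EE e^g=1$, let $\nu=e^g\pi_n$, and put $D_{ij}=\EE_\nu(g-g_{ij})$.
The involution $\sigma\mapsto\sigma\circ\tau_{ij}$ preserves $\pi_n$, so $D_{ij}=\EE[(e^g-e^{g_{ij}})(g-g_{ij})_+]$.
Using $1-e^{-x}\le x$, we get
\[
    0\le D_{ij}\le\EE\bigl[e^g(g-g_{ij})_+^2\bigr].
\]
It thus suffices to show that $\Ent(e^g)\le\frac1n\sum_{i\ne j}D_{ij}$.

Let $q_k$ be as in~\eqref{eq:q}.
A permutation that agrees with $\sigma$ in the first $k-1$ positions can be written uniquely as $\rho\circ\tau_{kj}$, where $j\ge k$ and $\rho$ agrees with $\sigma$ in the first $k$ positions.
Indeed, $j$ must be the position at which it takes the value $\sigma_k$.
Summing $\nu$ over these permutations gives
\[
    \frac1{q_k(\sigma_k)}
    =\sum_{j=k}^n\EE_\nu\bigl[e^{g_{kj}-g}\bigm|\sigma_1,\ldots,\sigma_k\bigr].
\]
Divide by $n-k+1$ and apply Jensen's inequality to $-\log$.
Since $e^{g(\sigma)}=n!\,\nu(\sigma)=\prod_k(n-k+1)q_k(\sigma_k)$, we obtain
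\[
    \Ent(e^g)=\sum_{k=1}^n\EE_\nu\log\bigl((n-k+1)q_k(\sigma_k)\bigr)
    \le\sum_{k=1}^{n-1}\frac1{n-k+1}\sum_{j>k}D_{kj}.
\]
The positions may be revealed in any order.
Averaging over all orders replaces each $D_{kj}$ by the mean $\bar D=\frac1{n(n-1)}\sum_{i\ne j}D_{ij}$.
Hence $\Ent(e^g)\le(n-1)\bar D$, as required.

\section{A refinement of the variance term}\label{app:refinement}
A variant of the coupling removes the independent sample from the statement.

\begin{proposition}\label{P:refinement}
Lemma~\ref{L:coupling} and Proposition~\ref{P:Y} remain true with $\EE\Sigma_R^2$ in place of $v$.
\end{proposition}

In particular, $\EE\widetilde\Sigma^2$ in Theorem~\ref{T:Z} can be replaced by $\EE\sup_{x\in\calX}\sum_{k\le m}x_{\sigma_k}^2$, which is no larger by Hoeffding's comparison theorem~\cite{Hoe}.

\begin{proof}
Let $\sigma\sim\nu$, with $q_k$ and $\theta_k$ as in~\eqref{eq:q}.
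We construct a permutation $\rho$ one coordinate at a time.
Let $A_k=[n]\setminus\{\sigma_1,\ldots,\sigma_{k-1}\}$ and $B_k=[n]\setminus\{\rho_1,\ldots,\rho_{k-1}\}$.
Let $\beta_k\colon A_k\to B_k$ be the bijection that fixes $A_k\cap B_k$ pointwise and is increasing on $A_k\setminus B_k$.
Given $\sigma$ and $\rho_1,\ldots,\rho_{k-1}$, set $\rho_k=\beta_k(y)$ with probability
\[
    \frac1{n-k+1}+\frac1K\bigl(\indbr{\sigma_k=y}-q_k(y)\bigr),
    \qquad y\in A_k.
\]
These numbers sum to one, and they are nonnegative because $q_k\le K/(n-k+1)$.

The conditional law of $(\rho_l)_{l<k}$ given $\sigma$ depends only on $(\sigma_l)_{l<k}$.
Thus, given $(\sigma_l,\rho_l)_{l<k}$, the variable $\sigma_k$ still has law $q_k$, and so $\rho_k$ is uniform on $B_k$.
It follows that $\rho\sim\pi_n$.

Now condition on $\sigma$.
If $l<k$ and $\sigma_k\in B_l$, then step $l$ picks the value $\sigma_k$ with probability at most $1/(n-l+1)$.
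If $\sigma_k\in B_k$, then step $k$ picks it with probability at least $1/K$.
Therefore
\[
    \PP(\rho_k=\sigma_k\mid\sigma)\ge\frac1K\prod_{l<k}\frac{n-l}{n-l+1}=\theta_k.
\]
So~\eqref{eq:weighted} holds with $\rho_k$ in place of $J_k$ and $\EE\Sigma_R^2$ in place of $v$, and reversing the order gives $\EE_\nu\Sigma_R^2\le2K\EE\Sigma_R^2$.
The only other property of $v$ used in the proof of Proposition~\ref{P:Y} is that $\frac1n\sum_{i,j}r_{ij}^2\le v$ for $r\in R$.
This holds for $\EE\Sigma_R^2$ too, since the left-hand side equals $\EE\sum_k r_{k\sigma_k}^2$.
\end{proof}

\end{document}
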